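# Short Proofs for Safe Learning of Multi-Agent Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents act at the same time, an observer cannot see which of them caused a given change. The paper that introduced Multi-Agent Safe Action Model Learning (MA-SAM) states two theorems about this setting: MA-SAM is safe and efficient, and safe learning may need a number of trajectories proportional to the number of fluents times the number of joint actions. We give short, self-contained proofs of both. We keep that paper's assumptions: deterministic and fully observed domains, injective bindings, and independent, well-defined concurrent actions. Safety follows by evaluating the algorithm's clauses at the real action model. With unit-cost operations on literals, the runtime is linear, rather than quadratic, in the numbers of agents and observations. For the lower bound, it suffices to give every action one precondition and the same effects, and then withhold one effect from one team. The bound therefore holds even for independent actions without delete effects.

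## Introduction

A planner for a team of agents needs to know the preconditions and effects of their actions. If these are learned from past executions, a mistake may produce a plan that fails. The Safe Action Model Learning (SAM) algorithms (Stern and Juba 2017; Juba, Le, and Stern 2021) prevent this by allowing an action only where the observations determine its outcome.

The manuscript *Safe Learning of Multi-Agent Action Models from Concurrent Observations* (Anonymous n.d.), which we call the source paper, extends this approach to concurrent actions. Its Theorem 1 gives the safety and runtime of MA-SAM. Its Theorem 2 is a lower bound on sample complexity, which its introduction describes as a result about joint actions with arbitrary, unrelated preconditions and effects.

In this work, we prove both theorems from the definitions, under the source paper's assumptions. The safety proof treats single and joint actions together, so it needs no composition result such as the source paper's Observation 1. The runtime proof rests on the fact that unit propagation in MA-SAM never cascades. The main simplification is in the lower bound, where we need no interaction between actions at all. Of two different teams of equal size, each has a member that the other lacks. Hence, seeing every other team achieve a goal does not show that a given team can achieve it.

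Several ingredients come from earlier work. The inclusions in the safety proof are the multi-agent form of those of Juba, Le, and Stern (2021, Theorem 4) and Aineto and Scala (2024, Lemmas 3 and 9). Placing most of the probability on an uninformative example is the method of Ehrenfeucht et al. (1989). A central hypothesis with one rival per example is a star set in the sense of Hanneke and Yang (2015). Related obstacles for learners that may never err were studied by Kivinen (1995).

The closest lower-bound proof that we have read is that of Mordoch et al. (2024, Theorem 4.4) for conditional effects. From it we take the idea of hiding an effect behind fluents that are already true. That proof uses three kinds of fluents, goals that vary between problems, an added conditional side effect, and an argument that every other action spoils the goal. Ours uses two kinds of fluents and one fixed goal, and needs neither of the last two steps. We did not have access to the source paper's supplementary proofs, or to the full text of what appears to be its journal version (Mordoch et al., JAIR), so we cannot offer a line-by-line comparison with those.

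## Background and Problem Definition

We work in MA-STRIPS (Brafman and Domshlak 2008) with $k$ agents. A *literal* is a fluent or its negation. A *state* contains exactly one literal for each grounded fluent. A *joint action* $\hat a$ assigns each agent a grounded action or NO-OP, and we identify it with the set of its actions other than NO-OP. A single-agent action is the case $|\hat a|=1$.

A *parameter-bound literal* (pb-literal) of a lifted action is a literal whose arguments are parameters of that action. Let $X$ be the set of all pb-literals, where those of different lifted actions count as distinct. For a grounded action $a$, let $X_a\subseteq X$ be the pb-literals of its lifted action. For $x\in X_a$, let $a[x]$ be the literal obtained by substituting the objects of $a$ into $x$. For $Y\subseteq X$, write
$$\hat a[Y]=\{a[x] : a\in\hat a,\ x\in Y\cap X_a\}.$$

**Definition 1 (Action model).** An MA-STRIPS action model consists of a set of available lifted actions and two sets $\mathrm{Pre},\mathrm{Eff}\subseteq X$. A joint action $\hat a$ of available actions is applicable in $s$ if $\hat a[\mathrm{Pre}]\subseteq s$. Applying it makes the literals of $\hat a[\mathrm{Eff}]\setminus s$ true and leaves all other fluents unchanged.

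A *problem* is an initial state and a set of goal literals. A *plan* is a sequence of successively applicable joint actions that reaches the goal. Its *trajectory* is the resulting sequence of triplets $\langle s,\hat a,s'\rangle$. We denote the real model by $M^*$ and its two sets by $\mathrm{Pre}^*$ and $\mathrm{Eff}^*$. By Definition 1, every observed triplet satisfies
$$\hat a[\mathrm{Pre}^*]\subseteq s \qquad\text{and}\qquad s'\setminus s\ \subseteq\ \hat a[\mathrm{Eff}^*]\ \subseteq\ s'. \tag{1}$$

**Definition 2 (Safety).** A model $M$ is safe for $M^*$ if every joint action that is applicable in a state under $M$ is applicable there under $M^*$ and leads to the same state.

In particular, a plan under a safe model is a plan under the real one.

**Assumptions** These are the assumptions of the source paper. Actions are deterministic, and trajectories are valid and fully observed. Bindings are *injective*: different parameters of an action receive different objects. Actions are *independent*: a joint action has the union of its members' preconditions and effects, as in Definition 1. Finally, only *well-defined* joint actions are considered, both in the observations and in Definition 2. These are the joint actions whose real preconditions are consistent and whose real effects are consistent.

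## Safety and Runtime of MA-SAM

Algorithm 1 is MA-SAM in our notation. Each $x\in X$ also serves as a Boolean variable, meaning "$x$ is an effect of its action."

**Algorithm 1: MA-SAM**

```
 1  P ← X;  Φ ← the empty CNF
 2  for each observed triplet ⟨s, â, s'⟩:
 3      for each a ∈ â and x ∈ X_a:
 4          if a[x] ∉ s,  remove x from P
 5          if a[x] ∉ s', add the unit clause ¬x to Φ
 6      for each l ∈ s' \ s, add ⋁{x : a ∈ â, x ∈ X_a, a[x] = l} to Φ
 7  apply unit propagation to Φ, retaining the unit clauses
 8  E ← {x ∉ P : x is a unit clause of Φ}
 9  keep an observed lifted action if each of its pb-literals x
        lies in P ∪ E or has the unit clause ¬x in Φ
10  return the kept actions, with Pre = P and Eff = E
```

Lines 4–6 are the source paper's three learning rules. Indeed, with injective bindings, an action $a$ is "relevant" to $l$ in its sense exactly when $a[x]=l$ for some $x$, and this $x$ is unique. The source paper keeps one CNF per lifted literal. These share no variables, so merging them into $\Phi$ changes nothing.

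For the runtime, we assume the input has been read into tables, and count grounding a literal or looking it up as one operation.

**Theorem 1.** *Under the assumptions above, MA-SAM returns a model that is safe for $M^*$. With $n=|X|$ pb-literals, $k$ agents, and $t\ge1$ triplets, it can be run in $O(nkt)$ operations.*

*Proof.* **Safety.** By (1), line 4 never removes a member of $\mathrm{Pre}^*$. Also by (1), the assignment that makes exactly the variables in $\mathrm{Eff}^*$ true satisfies every clause of lines 5 and 6. It therefore satisfies every unit clause derived in line 7. Thus $\mathrm{Pre}^*\subseteq P$ and $E\subseteq\mathrm{Eff}^*$, and by line 9 every real effect of a kept action lies in $P\cup E$.

Let $\hat a$ be applicable in $s$ under the returned model, so that its members are kept and $\hat a[P]\subseteq s$. Then
$$\hat a[\mathrm{Pre}^*]\subseteq s \qquad\text{and}\qquad \hat a[E]\subseteq\hat a[\mathrm{Eff}^*]\subseteq\hat a[E]\cup s .$$
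So $\hat a$ is applicable under $M^*$, and $\hat a[E]\setminus s=\hat a[\mathrm{Eff}^*]\setminus s$. The two models therefore produce the same state.

**Runtime.** A triplet has at most $nk$ pairs $(a,x)$, and each pair contributes to at most one clause. By (1), every $l\in s'\setminus s$ equals $a[x]$ for some pair. Line 6 can thus be done during the loop of line 3, by appending $x$ to the clause for $a[x]$ whenever $a[x]\in s'\setminus s$. So $\Phi$ has size $O(nkt)$ and is built in that time.

Every clause is either a negative unit or entirely positive. Mark the variables of the negative units, and in one sweep erase them, and any repeated entries, from the positive clauses. The variables left in those clauses occur nowhere negatively, so no clause can shrink again. All unit clauses have now been found, and lines 8 and 9 take one scan of $\Phi$ and $X$. ∎

This implies the source paper's bound, which is linear in $n$ and quadratic in $k$ and $t$.

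## Sample Complexity of Learning from Joint Actions

Next, we consider arbitrary learners. An *example* is a problem together with the trajectory of a plan for it. A learner receives $m$ independent examples from an unknown distribution and returns a model. It may be randomized, and its model may describe transitions in any form, including macro actions or a separate entry for each joint action. The *error* of the model is the probability that it has no plan for a fresh problem from the same distribution.

**Definition 3 (Sample complexity).** A learner is safe for a family of domains if its output is safe for every member in which all its examples are valid. The sample complexity for $\epsilon$, $\delta$, and $\kappa$ is the least $m$ for which some safe learner has error at most $\epsilon$ with probability at least $1-\delta$. This must hold for every member of the family and every distribution of valid examples with at most $\kappa$ agents acting per step.

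This follows the convention of Mordoch et al. (2024). The Discussion covers the alternative in which safety may also fail with probability $\delta$.

**Theorem 2.** *Let $A\ge2$, $1\le\kappa\le k$, and $F\ge2Ak$ be integers, and let $0<\epsilon,\delta<1/4$. There is a family of domains with $k$ agents, $A$ actions per agent, and $F$ propositional fluents whose sample complexity is at least*
$$\frac1{15\epsilon}\left(FA^\kappa\binom k\kappa+\log_2\frac1\delta\right).$$
*Its actions are independent and have no delete effects.*

For $\kappa>k$ the binomial coefficient vanishes, and the bound follows from the case $\kappa=k$. The bound also passes to every larger family, such as the one with unrestricted joint actions.

**The domains** Give each of the $Ak$ actions its own fluent, called its *permit*. Let $G$ be the set of the remaining $F-Ak\ge F/2$ fluents. The goal is always to make all of $G$ true. In the model $M_0$, each action requires only its permit, and its effect is to make all of $G$ true.

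Let $U$ be the set of pairs $(\hat a,g)$, where $\hat a$ is a joint action with exactly $\kappa$ members and $g\in G$. Then
$$d:=|U|\ \ge\ \frac F2\,A^\kappa\binom k\kappa .$$
Each $u=(\hat a,g)\in U$ defines an example and a model:

- *Example $u$* starts with exactly the permits of $\hat a$ and the fluents of $G\setminus\{g\}$ true. It reaches the goal in $M_0$ by the single step $\hat a$.
- *Model $M_u$* is $M_0$ with the effect $g$ removed from the members of $\hat a$.

The family consists of $M_0$ and all the $M_u$. All preconditions and effects are positive, so every joint action is well-defined.

**Observation 1.** *In $M_u$, the problem of example $u$ has no plan, while every other example in $U$ is valid.*

*Proof.* Let $u=(\hat a,g)$. Permits never change, so in problem $u$ only members of $\hat a$ can ever act, and none of them achieves $g$.

Now let $(\hat b,h)\ne u$. The models $M_0$ and $M_u$ differ only in the effect $g$, so it suffices to check that $g$ holds after the step $\hat b$. If $h\ne g$, it held already. Otherwise $\hat b\ne\hat a$. Since $|\hat b|=|\hat a|$, some member of $\hat b$ lies outside $\hat a$, and that member achieves $g$. ∎

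*Proof of Theorem 2.* Let $M_0$ be the real model. Let the distribution $\mathcal D$ give probability $2\epsilon/d$ to each example in $U$. Give the remaining probability to a trivial example, in which the goal holds initially and no agent acts. Consider a learner that meets Definition 3 with $m$ examples, and let $S\subseteq U$ be the set of nontrivial examples it sees. Then
$$\mathbb E|S|\le2\epsilon m \qquad\text{and}\qquad \Pr[S=\emptyset]=(1-2\epsilon)^m\ge2^{-4\epsilon m}, \tag{2}$$
since $1-y\ge4^{-y}$ on $[0,1/2]$ by convexity.

If $u\notin S$, the whole sample is valid in $M_u$. The output is then safe for $M_u$, so it has no plan for problem $u$. Hence error at most $\epsilon$ requires $|S|\ge d/2$. By Markov's inequality and (2),
$$\frac34<1-\delta\le\Pr\big[|S|\ge d/2\big]\le\frac{4\epsilon m}{d} \qquad\text{and}\qquad \delta\ge\Pr[S=\emptyset]\ge2^{-4\epsilon m}.$$
Therefore
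$$FA^\kappa\binom k\kappa+\log_2\frac1\delta\ \le\ 2d+4\epsilon m\ \le\ \Big(\frac{32}3+4\Big)\epsilon m\ \le\ 15\epsilon m. \qquad ∎$$

## Discussion

Both proofs are now complete. This section examines two of the conventions they use.

**Learners that are only probably safe** Suppose that the output need only be safe and have error at most $\epsilon$ with probability at least $1-\delta$. The same family remains hard.

**Observation 2.** *For such learners, Theorem 2 holds with $52$ in place of $15$.*

*Proof.* Sample from $\mathcal D$ as before, and let $H\subseteq U$ be the set of problems that the output solves. Let $\mathcal D_u$ be $\mathcal D$ with the probability of $u$ moved to the trivial example. By Observation 1, $\mathcal D_u$ is valid in $M_u$, and a model that solves $u$ is unsafe for $M_u$. So $\Pr_{\mathcal D_u}[u\in H]\le\delta$. Each sample that avoids $u$ is at least as likely under $\mathcal D_u$ as under $\mathcal D$, and thus $\Pr_{\mathcal D}[u\in H\setminus S]\le\delta$.

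Error at most $\epsilon$ under $\mathcal D$ requires $|H|\ge d/2$, so
$$\max\Big\{0,\,1-\frac{2|S|}d\Big\}\ \le\ \mathbf 1[\text{error}>\epsilon]+\frac{2|H\setminus S|}d .$$
The right side has expectation at most $3\delta$. By (2), the left side has expectation at least $1-4\epsilon m/d$, and also at least $2^{-4\epsilon m}$. As $\delta<1/4$, we get
$$d\le16\epsilon m \qquad\text{and}\qquad \log_2\frac1\delta\le5\log_2\frac1{3\delta}\le20\epsilon m.$$
Hence $2d+\log_2(1/\delta)\le52\epsilon m$. ∎

**Well-defined joint actions** In Theorem 1, well-definedness must refer to the real model. Suppose $a$ adds $p$ but is observed only when $p$ already holds, and $b$ deletes $p$. MA-SAM does not list $p$ as an effect of $a$, so the learned effects of $\{a,b\}$ do not reveal the conflict.

A planner can enforce the assumption without knowing $M^*$. It suffices never to combine $a$ and $b$ when $\{a\}[P\cup E]$ contains the negation of a literal in $\{b\}[P\cup E]$. By the proof of Theorem 1, these sets contain the real effects of the two actions.

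## Conclusion and Future Work

We proved both theorems of the source paper directly. The first follows from one satisfying assignment and one sweep over the clauses. The second follows from withholding one effect from one team, which also shows that independence alone does not remove the dependence on the number of joint actions. Our hard examples are redundant, since in $M_0$ any one member of a team could reach the goal alone. We leave open how the sample complexity for independent actions changes when demonstrations contain no redundant actions.

## References

Aineto, D.; and Scala, E. 2024. Action Model Learning with Guarantees. arXiv:2404.09631.

Anonymous. n.d. Safe Learning of Multi-Agent Action Models from Concurrent Observations. Manuscript.

Brafman, R. I.; and Domshlak, C. 2008. From One to Many: Planning for Loosely Coupled Multi-Agent Systems. In *ICAPS*, 28–35.

Ehrenfeucht, A.; Haussler, D.; Kearns, M.; and Valiant, L. 1989. A General Lower Bound on the Number of Examples Needed for Learning. *Information and Computation*, 82(3): 247–261.

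Hanneke, S.; and Yang, L. 2015. Minimax Analysis of Active Learning. *Journal of Machine Learning Research*, 16: 3487–3602.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe Learning of Lifted Action Models. In *KR*, 379–389. Theorem numbers follow arXiv:2107.04169.

Kivinen, J. 1995. Learning Reliably and with One-Sided Error. *Mathematical Systems Theory*, 28(2): 141–172.

Mordoch, A.; Karat, O.; Shmilovich, L.; Benyamin, Y.; Juba, B.; and Stern, R. Safe Learning of Multi-Agent Action Models from Concurrent Joint Action Observations. *Journal of Artificial Intelligence Research* (JAIR). https://jair.org/index.php/jair/article/view/20494.

Mordoch, A.; Scala, E.; Stern, R.; and Juba, B. 2024. Safe Learning of PDDL Domains with Conditional Effects – Extended Version. arXiv:2403.15251.

Stern, R.; and Juba, B. 2017. Efficient, Safe, and Probably Approximately Complete Learning of Action Models. In *IJCAI*, 4405–4411.
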